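# A Short Proof for Online Facility Location in Evolving Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Dynamic Facility Location, the distances between $n$ clients and $m$ facilities change from round to round, and a solution pays for open facilities, for connections and for reassigning clients. The main theorem of Fotakis, Kavouras and Zakynthinou states that the online problem has a randomized $O(\log m+\log n)$-competitive algorithm against an oblivious adversary. Their proof solves a regularized convex program in every round and builds a dual solution from its optimality conditions. We give a self-contained proof with no convex program and no duality. Each facility bills its opening cost to the client that uses it most, each client follows an explicit update rule, and the result is rounded with shared random points. The proof does not need the triangle inequality. When that inequality holds, the same fractional solution and a known rounding estimate give the ratio $O(\log m)$, which matches the known lower bound.

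**Keywords:** dynamic facility location; competitive analysis; multiplicative updates; randomized rounding

## 1. Introduction

Facility Location asks which facilities to open, and how to connect clients to them, so that the sum of the opening and connection costs is small. If the clients or facilities move, a good solution may soon become a poor one, while recomputing it at every step may reassign clients far too often. Eisenstat et al. [1] defined Dynamic Facility Location to capture this tension: the distances depend on time, and each reassignment has a price.

Fotakis et al. [2] introduced the online version, ODFL, in which future distances are unknown. The purpose of this paper is to give a short proof of their upper bound on its competitive ratio.

**Model.** An instance has a set $F$ of $m$ facilities, a set $C$ of $n$ clients and a switching cost $g\ge 0$. Round $t=1,\dots,T$ reveals finite distances $d_t(i,j)\ge 0$ and an opening cost $f_t\ge 0$. The model of [2] is the case $f_t=f$. The algorithm, which knows neither $T$ nor the later rounds, then chooses an assignment $\phi_t:C\to F$ and opens the facilities in $\phi_t(C)$. The *service cost* of an assignment $\phi$ in round $t$ is

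$$c_t(\phi)=f_t\,|\phi(C)|+\sum_{j\in C}d_t(\phi(j),j).$$

The total cost is $\sum_t c_t(\phi_t)+gN$, where $N$ counts the pairs $(t,j)$ with $\phi_t(j)\ne\phi_{t-1}(j)$. As in [2], every client counts as switching in round 1.

We write ALG for the online cost and OPT for the optimal offline cost, so $\mathrm{OPT}\ge gn$. The adversary is oblivious, meaning that it fixes the instance before the algorithm makes its random choices. An instance is *metric* if each $d_t$ comes from a metric on $F\cup C$.

**Related work.** For the offline problem, Eisenstat et al. [1] gave an $O(\log nT)$-approximation, and An et al. [3] gave a constant approximation for metric instances. For ODFL, Fotakis et al. [2] gave lower bounds of $\Omega(m)$ for deterministic algorithms and $\Omega(\log m)$ for randomized ones, both on metric instances with one client. Their $O(\log m+\log n)$ upper bound adapts the regularization method of Buchbinder et al. [4] and rounds with exponential clocks. We keep their plan of rounding a fractional solution whose service cost is within a constant factor of OPT.

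The tools we use have earlier sources. Our update rule is a linearized variant of the weight-sharing rules of Herbster and Warmuth [5], which Blum and Burch [6] applied to metrical task systems. Lemma 3 is a bound of their type, and its shifted variables are like those of [4]. Subdividing rounds is standard for task systems [6,7]. Our billing rule selects a subgradient of the fractional service cost, which is the usual linearization in online convex optimization [8]. Coester et al. [9] recently combined linearization with the choice of a cheapest intermediate configuration, for clustering with moving centers.

Our rounding is that of Kleinberg and Tardos [10]. Young [11] and Chekuri and Ene [12] proved logarithmic bounds on the opening cost of such schemes. The contribution here is to show that billing splits ODFL into single-client problems, after which these elementary tools suffice.

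## 2. Results

Our main result is the upper bound of [2] (Theorem 2 there), with explicit constants and no additive term.

**Theorem 1.** *There is a randomized online algorithm for ODFL such that, on every instance fixed in advance, metric or not,*

$$\mathbb E[\mathrm{ALG}]\le\big(8\log_2(m+1)+4\ln n+9\big)\,\mathrm{OPT}.$$

Call an instance *normalized* if

$$g=\log_2(m+1)\qquad\text{and}\qquad f_t+d_t(i,j)\le \tfrac12\quad\text{for all } t,i,j.$$

It will be enough to treat such instances. On them we run two procedures. Algorithm 1 is deterministic and maintains, for each client $j$, a probability vector $x_j^t=(x_{ij}^t)_{i\in F}$. Algorithm 2 turns these vectors into an assignment.

---

**Algorithm 1** The billing algorithm

**Initialization:** Set $x^1_{ij}=1/m$ for all $i,j$.

**In round $t$:**

1. Each facility $i$ sets $y_i^t=\max_j x_{ij}^t$ and names as its *payer* the client of smallest index that attains this maximum.
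2. Each client $j$ computes its *prices* $\ell_{ij}^t$ and its *bill* $s_j^t$:
$$\ell_{ij}^t=d_t(i,j)+f_t\cdot\mathbb 1\{j\text{ is the payer of }i\},\qquad s_j^t=\sum_i x_{ij}^t\,\ell_{ij}^t .$$
3. For all $i,j$, set
$$x_{ij}^{t+1}=(1-\ell_{ij}^t)\,x_{ij}^t+\frac{s_j^t}{2}\Big(x_{ij}^t+\frac1m\Big).$$

---

**Algorithm 2** The rounding algorithm

**Initialization:** Let $p_1,p_2,\dots$ be independent uniform points of $F\times[0,1)$, called *darts*. They are shared by all clients and all rounds.

**In round $t$:** For each client $j$, find the first dart in the region
$$R_j^t=\{(i,u):0\le u<x_{ij}^t\}.$$
If this dart is $(i,u)$, open $i$ and connect $j$ to it.

---

The analysis of Algorithm 1 rests on one telescoping inequality. It replaces the primal and dual programs, the KKT conditions and the two dual charging arguments of [2].

The fractional solution also closes the gap between the randomized upper and lower bounds for metric instances, a question raised in [2].

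**Theorem 2.** *There is a randomized online algorithm for ODFL such that, on every metric instance fixed in advance,*

$$\mathbb E[\mathrm{ALG}]\le\big(48\log_2(m+1)+25\big)\,\mathrm{OPT}.$$

**Organization.** Section 3 reduces the problem to normalized instances. Sections 4 and 5 analyze Algorithms 1 and 2 and complete the proof of Theorem 1, which uses no outside result. Section 6 is a supplement that derives Theorem 2 with the help of an estimate from [3].

## 3. Normalization

**Lemma 1.** *If an online algorithm satisfies $\mathbb E[\mathrm{ALG}]\le\rho\,\mathrm{OPT}$ on normalized instances, where $\rho=\rho(m,n)\ge1$, then some online algorithm satisfies this on all instances. The same holds within the class of metric instances.*

**Proof.** If $g=0$, solve each round optimally. Otherwise scale all costs so that $g=\log_2(m+1)$. When round $t$ arrives, let $K_t$ be the least positive integer with $K_t\ge 2(f_t+\max_{i,j}d_t(i,j))$. Replace the round by $K_t$ short rounds, each with costs $f_t/K_t$ and $d_t/K_t$. The new instance is normalized, and it is metric if the original is. Its optimum is at most OPT, since an offline solution can repeat its assignment $K_t$ times.

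Feed the short rounds to the given algorithm. Among the $K_t$ assignments it returns, use one that minimizes $c_t$. This minimum is at most the average of the $K_t$ values, which is the total service cost of the short rounds. Skipping the other assignments cannot increase the number of switches. $\square$

## 4. The Billing Algorithm

From now on the instance is normalized. This section bounds the total bill $S=\sum_{t}\sum_j s_j^t$.

**Theorem 3.** *On a normalized instance, Algorithm 1 has $S\le4\,\mathrm{OPT}$.*

All prices lie in $[0,\frac12]$. If $x_j^t$ is a probability vector, then step 3 removes a total mass of $s_j^t\le\frac12$ from it and puts the same mass back, half in proportion to $x_j^t$ and half uniformly. By induction every $x_j^t$ is a probability vector, and

$$\|x_j^{t+1}-x_j^t\|_1\le 2s_j^t. \tag{1}$$

The next lemma says that the bills add up to the fractional service cost, and that the prices overcharge no assignment.

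**Lemma 2.** *For every round $t$ and every assignment $\phi$,*

$$\sum_j s_j^t=f_t\sum_i y_i^t+\sum_{i,j}d_t(i,j)\,x_{ij}^t
\qquad\text{and}\qquad
\sum_j\ell^t_{\phi(j),j}\le c_t(\phi).$$

**Proof.** Each facility $i$ has exactly one payer $j$, and this payer has $x_{ij}^t=y_i^t$. This gives the equality. In the sum $\sum_j\ell^t_{\phi(j),j}$, facility $i$ contributes $f_t$ at most once, and only if $\phi$ sends its payer to $i$. In that case $\phi$ opens $i$, which gives the inequality. $\square$

It remains to compare a single client with a single facility.

**Lemma 3.** *For every client $j$, facility $i$ and interval of rounds $[a,b]$,*

$$\sum_{t=a}^b s_j^t\le 4\sum_{t=a}^b\ell_{ij}^t+2g .$$

**Proof.** Drop the indices $i,j$ and put $v^t=x^t+\frac1m$, so that $\frac1m\le v^t\le\frac{m+1}m$. Step 3 gives

$$v^{t+1}=\Big(1+\frac{s^t}2\Big)v^t-\ell^tx^t\ \ge\ \Big(1+\frac{s^t}2\Big)(1-\ell^t)\,v^t\ \ge\ 2^{\,s^t/2-2\ell^t}\,v^t .$$

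The first inequality uses $x^t\le(1+s^t/2)v^t$. The second uses $1+u\ge2^u$ on $[0,1]$ and $1-u\ge2^{-2u}$ on $[0,\frac12]$, both of which follow from convexity. Multiplying over $t\in[a,b]$ and taking logarithms,

$$\sum_{t=a}^b\Big(\frac{s^t}2-2\ell^t\Big)\le\log_2\frac{v^{b+1}}{v^a}\le\log_2(m+1)=g. \qquad\square$$

**Proof of Theorem 3.** Let $(\phi_t^*)$ be an optimal solution, with $N^*$ switches. For each client, divide the rounds into maximal intervals on which its facility in this solution stays the same. There are $N^*$ intervals in total. Apply Lemma 3 to each interval and its facility, add the results, and use Lemma 2:

$$S\le4\sum_t\sum_j\ell^t_{\phi_t^*(j),j}+2gN^*\le4\sum_tc_t(\phi_t^*)+2gN^*\le4\,\mathrm{OPT}. \qquad\square$$

## 5. The Rounding Algorithm

View $F\times[0,1)$ as $m$ unit segments, and write $|R|$ for the total length of a subset $R$. Each region $R_j^t$ has length 1 and does not depend on the darts. A dart therefore hits it with probability $1/m$, and almost surely some dart does. We bound the three costs in turn.

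**Facility cost.** *Facility $i$ is open in round $t$ with probability at most $(2+\ln n)\,y_i^t$.*

**Proof.** For dart $p_{k+1}$ to open $i$, two independent events must occur. First, the dart must land in $\{i\}\times[0,y_i^t)$, which has probability $y_i^t/m$. Second, the region of some client must be missed by all of $p_1,\dots,p_k$, which has probability at most $n(1-1/m)^k\le ne^{-k/m}$. Summing over $k$, the probability that $i$ is open is at most

$$\frac{y_i^t}m\sum_{k\ge0}\min\{1,ne^{-k/m}\}
\le\frac{y_i^t}m\Big(1+\int_0^\infty\min\{1,ne^{-u/m}\}\,du\Big)
=\frac{y_i^t}m\,(1+m\ln n+m).$$

This is at most $(2+\ln n)\,y_i^t$. $\square$

**Connection cost.** *Client $j$ is connected to $i$ in round $t$ with probability $x_{ij}^t$.*

**Proof.** The first dart in $R_j^t$ is uniform in $R_j^t$. $\square$

**Switching cost.** *Client $j$ switches between rounds $t$ and $t+1$ with probability at most $2s_j^t$.*

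**Proof.** Let $R=R_j^t$ and $R'=R_j^{t+1}$. The first dart in $R\cup R'$ is uniform in that set. If it lies in $R\cap R'$, the client uses it in both rounds. By (1), a switch therefore has probability at most

$$\frac{|R\,\triangle\,R'|}{|R\cup R'|}\le\|x_j^{t+1}-x_j^t\|_1\le2s_j^t. \qquad\square$$

**Proof of Theorem 1.** By Lemma 1, we may assume that the instance is normalized. The first two bounds and the equality in Lemma 2 show that the expected service cost is at most $(2+\ln n)S$. The third shows that the expected switching cost is at most $gn+2gS$. Since $gn\le\mathrm{OPT}$, $g=\log_2(m+1)$ and $S\le4\,\mathrm{OPT}$,

$$\mathbb E[\mathrm{ALG}]\le gn+(2+\ln n+2g)\,S\le\big(9+4\ln n+8\log_2(m+1)\big)\,\mathrm{OPT}. \qquad\square$$

## 6. Metric Instances

To remove the term $\ln n$, we keep Algorithm 1 and round with the scheme of An et al. [3]. Their algorithm first preprocesses the entire fractional solution offline. We show that, with darts in place of their facility clocks, this step can be omitted. We use the following result (Section 3.1, Lemma 4.3 and Corollary 4.6 in the arXiv version of [3]).

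**Lemma 4** ([3])**.** *Let $G$ be a finite bipartite graph between clients and sites. Each site $q$ has a weight $w_q>0$, and the neighbors of each client have total weight 1. Give the vertices independent exponential clocks, of rate $w_q$ for site $q$ and rate 1 for a client. Let every non-isolated vertex point to its neighbor with the smallest clock. Then the walk that starts at a client and follows the pointers ends in a cycle of length two. Moreover:*

*(a) site $q$ lies on such a cycle with probability at most $w_q$;*

*(b) for each edge $\{q,j\}$, the expected number of clients whose walks use this edge is at most $6w_q$.*

**Proof of Theorem 2.** By Lemma 1, assume that the instance is normalized. At the start, draw the darts and, independently, a uniformly random order of the clients. In round $t$, each client $j$ points to the first dart in $R_j^t$. Each dart that lies in some region points to the first client whose region contains it. A client follows the pointers to a cycle of length two and is connected to the facility of the dart on that cycle. This rule is online.

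For the analysis, fix $t$ and cut each segment $\{i\}\times[0,1)$ at the heights $x_{ij}^t$ and $x_{ij}^{t+1}$, for all $j$. Regard the resulting intervals as sites, weighted by length. Let $G$ join each client $j$ to the sites inside $R_j^t$, and let $G'$ do the same for $R_j^{t+1}$.

Only the first dart in each site matters. The order in which the sites are first hit has the same law as the order of their exponential clocks: in both, the next site is chosen among the remaining ones in proportion to its weight. The walks in rounds $t$ and $t+1$ are thus distributed as those of Lemma 4 in $G$ and $G'$, with common clocks.

The non-isolated sites of $G$ have total weight $\sum_iy_i^t$. By (a), this bounds the expected number of open facilities. By the triangle inequality, a client's connection cost is at most the sum of the distances $d_t$ over the distinct edges of its walk. By (b), the expected connection cost of the round is then at most $6\sum_{i,j}d_t(i,j)x_{ij}^t$. Lemma 2 now bounds the expected service cost of the round by $6\sum_js_j^t$.

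If a client switches, its two walks agree up to some vertex $v$ that points to $u$ in $G$ and to $u'\ne u$ in $G'$. If $u$ has a smaller clock than $u'$, then $\{v,u\}$ is not an edge of $G'$. Otherwise $\{v,u'\}$ is not an edge of $G$. In either case, the client's walk in one graph uses an edge that is missing from the other. Applying (b) in both graphs and then (1), the expected number of switches is at most

$$6\sum_j|R_j^t\,\triangle\,R_j^{t+1}|\le12\sum_js_j^t .$$

Summing over $t$ and using Theorem 3, we obtain $\mathbb E[\mathrm{ALG}]\le gn+(6+12g)S\le(25+48\log_2(m+1))\,\mathrm{OPT}$. $\square$

## 7. Discussion

Theorem 1 follows from a billing rule, a one-line update and three short probability estimates. Together with the lower bound of [2], Theorem 2 shows that the randomized competitive ratio of metric ODFL, as a function of $m$, is $\Theta(\log m)$. We end with two remarks, which the proofs do not use, and a question.

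**Shared randomness.** It is essential that all clients use the same darts. As printed, the rounding algorithm of [2] draws an independent clock for every client–facility pair, so clients choose independently. Suppose that $n=m$ and every client–facility distance is always $f/n$. The fractional solution is then uniform, and independent choices open at least $(1-1/e)m$ facilities per round in expectation, whereas a single facility gives service cost $2f$. That algorithm should be read with one clock per facility, shared by all clients, as in [1].

**Running time.** Like the theorem of [2], our theorems concern only the competitive ratio, and $K_t$ in Lemma 1 grows with the costs. For a fixed opening cost $f$, the ratio $O(\log m+\log n)$ can also be reached with polynomially many arithmetic operations per round in expectation.

If $f\ge ng$, switching never costs more than one facility per round. It then suffices to run the greedy $O(\log n)$-approximation for static Facility Location [13] on each round.

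If $f<ng$, let $\delta_j^t=\min_id_t(i,j)$ and run the algorithm of Theorem 1 on the distances $\min\{d_t(i,j)-\delta_j^t,\ f+2g\}$. Whenever it connects a client at modified distance $f+2g$, use that client's nearest facility instead. The amount $f+2g$ covers one opening and two switches. The true cost exceeds the simulated cost by at most $\sum_{t,j}\delta_j^t$, and the true optimum exceeds the simulated optimum by at least this sum, so the ratio is preserved. Now $K_t=O(n\log(m+1))$, and each short round takes $O(mn)$ operations in expectation.

We leave open whether, with unlimited computation, the ratio $O(\log m)$ is attainable without the triangle inequality.
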